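# Consensus-Type Solvers for Network Linear Equations Can Need Exponentially Many Connectivity Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connectivity round of a time-varying network is a time interval, of any length, whose links together connect all nodes. With symmetric weights, averaging over $N$ nodes needs polynomially many rounds on every graph sequence. We show that this property fails for linear equations. For every large $N$ we construct a consistent overdetermined equation, with one row per node and condition number below 5, on which every consensus-type solver can be forced to use $2^{\Omega(N)}$ rounds of an undirected star. Such a solver takes convex combinations of current estimates, adds corrections along the rows available in its connected component, and converges when the graph stops changing. Its weights and step-sizes are otherwise arbitrary. A finite-horizon version covers gradient tracking and heavy-ball projection consensus with fixed parameters for which they converge on static graphs. For projection consensus, we also construct a stationary ∗-mixing network, with a dependence range $\tau$ that is exponentially large in $N$, on which convergence takes $2^{\Omega(N)}\tau$ steps. Finally, a protocol that stores logarithmically many past estimates, and knows a bound on the size of the solution, reaches any prescribed accuracy on well-conditioned consistent equations in polynomially many rounds.

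## I. Introduction

### A. Motivation

Most distributed algorithms are built on averaging, and averaging is very tolerant of unreliable networks. Suppose the weights are doubly stochastic, with all diagonal entries and all other positive entries at least $\eta$. Then the variance of the node values falls by the factor $1-\eta/(2N^2)$ over any time interval whose links connect the network [2]. This factor does not depend on the length of the interval or on the order of the links. Temporal correlation can therefore delay averaging only by delaying connectivity.

The natural next task is a linear equation whose rows are spread over the nodes [3]–[6]. Yi, Lei, Chen, Hong and Shi [1] studied it over ∗-mixing random networks, a model used earlier for consensus [7]. They obtained exponential mean-square convergence of projection consensus, and read this as evidence that contractive algorithms can cope with correlated communication. However, their rate involves a worst-case contraction factor over connected intervals, taken from [4], [5], which is only shown to be less than one.

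This leaves the quantitative question open. Does a well-conditioned equation get solved in polynomially many connected intervals, as an average does? If projection consensus fails to achieve this, can better weights, step-sizes or local updates repair it? We answer both questions in the negative.

### B. Problem Definition

Consider the consistent equation
$$\mathbf z=\mathbf H\mathbf y,\qquad \mathbf y\in\mathbb R^m, \tag{1}$$
with solution set $\mathcal A^*$. Node $i\in\mathrm V=\{1,\dots,N\}$ holds a block $\mathbf z_i=\mathbf H_i\mathbf y$ with solution set $\mathcal A_i$, and an estimate $\mathbf x_i(t)$. For $S\subseteq\mathrm V$, the rows held in $S$ form the equation $\mathbf z_S=\mathbf H_S\mathbf y$, with solution set $\mathcal A_S$. At time $t$ the nodes communicate over an undirected graph $\mathcal G(t)$.

A **round** is a time interval over which the union of the graphs is connected. Let $R(t)$ be the largest number of disjoint rounds in $\{0,\dots,t-1\}$. This clock does not charge an algorithm for time spent waiting for a missing link.

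As in [1], a random graph process is **∗-mixing** if there are real numbers $\lambda_s\downarrow0$ such that
$$|\mathbb P(\mathsf A\cap\mathsf B)-\mathbb P(\mathsf A)\mathbb P(\mathsf B)|\le\lambda_s\mathbb P(\mathsf A)\mathbb P(\mathsf B)$$
whenever $\mathsf A$ is determined by the graphs up to some time $n$, and $\mathsf B$ by the graphs from time $n+s$ on. Its **$p$-persistent graph** consists of the edges that are present with probability at least $p$ at every time.

Such networks complete rounds quickly. Suppose $\lambda_\tau\le1/2$ and the $p$-persistent graph is connected. Given the past, each edge of a fixed persistent spanning tree is present $\tau$ steps later with probability at least $p/2$. By a union bound, the next $\tau\lceil2p^{-1}\ln(2N)\rceil$ steps form a round with conditional probability at least $1/2$. Hence
$$\mathbb E[\text{time to complete }r\text{ rounds}]=O(r\,\tau p^{-1}\log N). \tag{2}$$

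### C. Main Results

For each large $N$ we construct one overdetermined equation with one row per node and condition number below 5. Results (i)–(iii) concern this equation, with all estimates initialized at zero.

(i) Every consensus-type solver (Definition 1) needs $2^{\Omega(N)}$ rounds on some sequence of subgraphs of a star. The solver may be nonlinear, adaptive, time-varying or randomized.

(ii) A finite-horizon bound of the same order holds for continuous time-invariant protocols with auxiliary states that settle on static graphs (Definition 2).

(iii) Projection consensus needs $2^{\Omega(N)}\tau$ steps, with probability at least $3/4$, on a stationary network with $\lambda_\tau=0$ and a connected $1/32$-persistent graph. Here $\tau$ is exponentially large in $N$.

(iv) Given a bound on the size of a solution, a protocol that stores $O(\log(N/\varepsilon))$ vectors solves well-conditioned consistent equations to relative accuracy $\varepsilon$ in polynomially many rounds, on every graph sequence.

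To our knowledge, no superpolynomial lower bound in rounds was known for these solvers with symmetric weights and well-conditioned data. Exponential bounds are known for consensus with weights that are not doubly stochastic [9], but in those examples consensus itself is slow. The lower bounds for optimization over time-varying graphs in [10], [11] are polynomial in the condition numbers of the data and the graphs.

### D. Paper Organization

Section II states the lower bounds and explains the construction. Section III presents the polynomial protocol, and Section IV concludes. The proofs are in the Appendices.

**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm and $\angle(\mathbf a,\mathbf b)$ for the angle between nonzero vectors. The projection onto an affine space $\mathcal A$ is $\Pi_{\mathcal A}$, and $\mathbf P_i$ is the orthogonal projector onto $\ker\mathbf H_i$. The condition number of $\mathbf H$ is the ratio of its extreme singular values. An isolated node counts as a connected component.

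## II. Lower Bounds for Consensus-Type Solvers

### A. The Algorithms

The two basic iterations analyzed in [1] are projection consensus,
$$\mathbf x_i(t+1)=\Pi_{\mathcal A_i}\Big(\sum_j\mathbf W_{ij}(t)\mathbf x_j(t)\Big), \tag{3}$$
and distributed gradient descent,
$$\mathbf x_i(t+1)=\mathbf x_i(t)-h\sum_{j\in\mathcal N_i(t)}\big(\mathbf x_i(t)-\mathbf x_j(t)\big)-\alpha(t)\mathbf H_i^T\big(\mathbf H_i\mathbf x_i(t)-\mathbf z_i\big). \tag{4}$$

In (3), $\mathbf W(t)$ is a symmetric stochastic matrix determined by $\mathcal G(t)$. Its entries are at least $\eta>0$ on the diagonal and on the edges, and zero elsewhere. In (4), $\mathcal N_i(t)$ is the neighbor set, $0<\alpha(t)\le h\le1/N$, $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$.

We use only two properties of these iterations.

**Definition 1.** A solver is a rule that determines $\mathbf x_i(t+1)$ from the data, the history up to time $t$, and possibly random coins. It is of **consensus type** if the following hold.

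- **(C1)** If $S$ is the component of $i$ in $\mathcal G(t)$, then
$$\mathbf x_i(t+1)\in\operatorname{conv}\{\mathbf x_j(t):j\in S\}+\operatorname{range}(\mathbf H_S^T).$$
- **(C2)** If the graph is constant from some time on, then $\mathbf H_S\mathbf x_i(t)\to\mathbf z_S$ almost surely, for each of its components $S$ and each $i\in S$.

Iterations (3) and (4) clearly satisfy (C1). For (3), property (C2) is convergence on a fixed connected graph. The same holds for the equal-neighbor weights of [4]. With one row per node, the randomized projection algorithm of [1] coincides with (3).

For (4), let $\mathcal L$ be the Laplacian of the fixed graph and put $\mathbf Q=\mathcal L\otimes\mathbf I+\operatorname{diag}(\mathbf H_i^T\mathbf H_i)$. The error map is symmetric and fixes $\ker\mathbf Q$. For large $t$ it contracts $(\ker\mathbf Q)^\perp$ by a factor $1-c'\alpha(t)$ with $c'>0$. This gives (C2).

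The definition also allows state-dependent weights, line searches, over-relaxation, and unlimited communication inside the current component.

### B. Main Result

Let $c=1/600$. We have not optimized the constants.

**Theorem 1.** *For every sufficiently large $N$ there is an equation (1) in which each node holds one row of unit length, $\mathbf H$ has full column rank and condition number below 5, and the solution $\mathbf y^*$ is nonzero, with the following property.*

*For every deterministic consensus-type solver with $\mathbf x_i(0)=\mathbf 0$ for all $i$, there is a sequence of subgraphs of a fixed star such that $R(t)\to\infty$ and*
$$\|\mathbf x_i(t)-\mathbf y^*\|\ \ge\ \tfrac13\exp\big(-2^{-cN}R(t)\big)\,\|\mathbf y^*\|\qquad\text{for all }i\in\mathrm V,\ t\ge0. \tag{5}$$

*For a randomized consensus-type solver and any $\epsilon>0$, there is such a sequence, chosen independently of the coins, for which (5) holds with probability at least $1-\epsilon$.*

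Thus, during the first $2^{cN}$ rounds, no node reduces its error by a factor of nine. On the same sequence, averaging with $\mathbf W=\mathbf I-\mathcal L/N$ reaches accuracy $\varepsilon$ in $O(N^3\log(1/\varepsilon))$ rounds [2].

The proof is in Appendix A, and the idea is as follows. At any time the network connects one group of nodes, whose equations leave a line of solutions through $\mathbf y^*$. By (C2), the group approaches this line. By (C1), it cannot advance along the line beyond its most advanced member.

The network then switches to a group whose line makes a small angle $\theta$ with the previous one. This reduces the error only by about $\cos\theta$. So $1/\theta$ switches turn the error through a constant angle while reducing it by a fraction of order $\theta$. This effect also underlies the divergent products of projections of Paszkiewicz [12] and of Kopecká and Müller [13]. See [14], [15] for positive results on products of projections in arbitrary order.

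There are two difficulties.

First, $N$ well-conditioned rows must generate a path of exponentially many closely spaced lines. We obtain it from nested back-and-forth motions, an idea familiar from the Klee–Minty cube [16] and from the folding construction of Ben-Tal and Nemirovski [17].

Second, a network has $N$ estimates, whereas a product of projections acts on one vector. A disconnected node keeps its old estimate. If the group has moved on by the time the node rejoins, averaging removes a substantial part of the error. Every node must therefore be carried in advance to the place where it will next be needed, without ever violating its own equation. We solve this scheduling problem with a token game (Lemma 1) that can be nested inside itself.

### C. Solvers with Auxiliary States

Momentum and gradient tracking can violate (C1). They are covered by a condition on their limits alone.

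**Definition 2.** A **time-invariant protocol** has a state $\omega$ in a Euclidean space, a continuous update map $F_{\mathcal G}$ for each graph $\mathcal G$, and continuous estimates $\mathbf x_i(\omega)$. It **settles** if there is a set $\Omega_0$, containing the initial state, with the following property. For each $\omega\in\Omega_0$ and each $\mathcal G$, the iterates $F_{\mathcal G}^t(\omega)$ converge to some $\omega'\in\Omega_0$, and
$$\mathbf x_i(\omega')\in\operatorname{conv}\{\Pi_{\mathcal A_S}(\mathbf x_j(\omega)):j\in S\}$$
for each component $S$ of $\mathcal G$ and each $i\in S$.

For example, let $f_i(\mathbf y)=\frac12\|\mathbf H_i\mathbf y-\mathbf z_i\|^2$. Gradient tracking [8] is
$$\mathbf x_i^+=\sum_j\mathbf W_{ij}\mathbf x_j-\alpha\mathbf g_i,\qquad \mathbf g_i^+=\sum_j\mathbf W_{ij}\mathbf g_j+\nabla f_i(\mathbf x_i^+)-\nabla f_i(\mathbf x_i).$$
Take $\Omega_0=\{\mathbf g_i=\nabla f_i(\mathbf x_i)\text{ for all }i\}$, and any $\alpha>0$ for which the iteration converges from $\Omega_0$ on every fixed graph. In the limit $\mathbf g=\mathbf 0$ and each component $S$ agrees on a point of $\mathcal A_S$, so the limit lies in $\Omega_0$. The average estimate over $S$ moves only along $\operatorname{range}(\mathbf H_S^T)$. The common point is therefore the projection of the initial average onto $\mathcal A_S$, and the protocol settles.

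The same reasoning applies when a heavy-ball term is added inside the projection in (3), provided the iteration converges on fixed graphs. In that case $\Omega_0$ is the set of states with zero momentum.

**Theorem 2.** *Run a settling time-invariant protocol on the equation of Theorem 1, with zero initial estimates. There is a finite sequence of subgraphs of the star, containing at least $2^{cN}$ disjoint rounds, at the end of which $\|\mathbf x_i-\mathbf y^*\|>\|\mathbf y^*\|/9$ for every $i$.*

The proof is in Appendix B.

### D. ∗-Mixing Random Networks

For projection consensus, the slowdown occurs within the assumptions of [1], on a stationary network with finite dependence range.

**Theorem 3.** *Run (3) on the equation of Theorem 1, with zero initial estimates and any weight rule as in Section II-A. There are an integer $\tau$ and a stationary ∗-mixing graph process such that $\lambda_s=0$ for $s\ge\tau$, the $1/32$-persistent graph is a spanning star, and with probability at least $3/4$,*
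$$\|\mathbf x_i(t)-\mathbf y^*\|\ \ge\ \tfrac13\exp\big(-2^{-cN}t/\tau\big)\,\|\mathbf y^*\|\qquad\text{for all }i\in\mathrm V,\ t\ge0.$$

The proof is in Appendix C. It follows that the mean-square rate $\mu_1$ of [1, Theorem 1] satisfies $\mu_1\ge\exp(-2^{1-cN}/\tau)$ on this network. So the convergence time of (3) has no bound of the form $\tau$ times a polynomial in $N$, $1/p$, $1/\eta$ and the condition number. By (2) and [2], averaging does have such a bound.

Our $\tau$ is itself exponentially large in $N$. The theorem does not exclude bounds that involve a higher power of $\tau$.

## III. Checkpoint Flooding in Polynomially Many Rounds

The lower bounds exploit a drift that consists of many tiny corrections. It can be prevented by keeping, at each scale, a point that is changed only by a correction of that scale.

### A. The Algorithm

The nodes share a bound $D\ge\operatorname{dist}(\mathbf 0,\mathcal A^*)$, with $D>0$, and an integer $K$. Put $\varepsilon_j=2^{-j}D$. Each node stores a record
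$$(n_1,\mathbf y_1,n_2,\mathbf y_2,\dots,n_K,\mathbf y_K)$$
of counters and vectors, all initially zero. Records are compared lexicographically. At each time, node $i$ does the following.

1. It adopts the largest record among its own and those it receives.
2. It finds the smallest $j$ with $\operatorname{dist}(\mathbf y_j,\mathcal A_i)>\varepsilon_j$. If there is one, it replaces $(n_j,\mathbf y_j)$ by $(n_j+1,\Pi_{\mathcal A_i}(\mathbf y_j))$, and then sets $(n_l,\mathbf y_l)=(0,\mathbf y_j)$ for all $l>j$.
3. It reports $\mathbf y_K$ as its estimate.

The protocol uses no identifiers, no clock and no network parameter. It combines the counting argument of the relaxation method [18] with the flooding of a best candidate, as in constraints consensus [19].

### B. Main Result

Let $\sigma\in(0,1]$ satisfy $\max_i\operatorname{dist}(\mathbf y,\mathcal A_i)\ge\sigma\operatorname{dist}(\mathbf y,\mathcal A^*)$ for all $\mathbf y$. The nodes need not know $\sigma$.

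A **flood** is a time interval in which every node can reach every other by a time-respecting path, using at most one link per step. Any $N-1$ successive rounds form a flood, because the set reached from a given node grows in each round. On a star, two rounds suffice.

**Theorem 4.** *Suppose (1) is consistent and $\operatorname{dist}(\mathbf 0,\mathcal A^*)\le D$. On any sequence of graphs, directed or undirected, after at most $15K/\sigma^2$ floods all nodes permanently hold the same estimate. Its distance from $\mathcal A^*$ is at most $2^{-K}D/\sigma$.*

The proof is in Appendix D. For the equation of Theorem 1 we may take $\sigma^2=1/(4N)$, by Lemma 2. Accuracy $\varepsilon D$ then needs $K=O(\log(N/\varepsilon))$ vectors and $O(N\log(N/\varepsilon))$ rounds of the star. By (2), the expected time on the network of Theorem 3 is $O(\tau N\log N\log(N/\varepsilon))$.

## IV. Conclusions

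Averaging needs only polynomially many connectivity rounds, but the standard linear equation solvers built on it do not inherit this property. Consensus-type solvers can need exponentially many rounds on a well-conditioned equation, whatever their weights and step-sizes. For projection consensus this happens on a stationary ∗-mixing network. Storing a few past estimates removes the obstruction at any prescribed accuracy.

Our example has redundant rows and very long rounds. We have not determined whether (3) can be equally slow on well-conditioned square equations. The lower bounds also do not cover methods that keep using the last value received over a failed link.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary Lemmas

Set
$$k=256,\qquad\beta=3/k,\qquad M=11(k+2),\qquad L=\lfloor(N-4)/524\rfloor.$$
We take $N$ so large that $L\ge23$ and $L\ge cN+1$.

**The token game.** The *sites* are $U=\{0,\dots,k+4\}$. Two sites are adjacent if they differ by 1 or 3, so adjacent sites have opposite parity. The *height* of a site $v$ is
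$$\chi(v)=\min\{k,\max\{0,v-2\}\}.$$

There is one *carrier*, and there are two tokens $w_1,w_2$ of each type $w\in U$. In a *move*, the carrier goes from a site $u$ to an adjacent site $v$ and takes along some of the tokens lying at $u$. It must take at least one token of every type other than $u$ and $v$, and no token of type $u$ or $v$. The reverse of a move is again a move.

For $2\le n\le k+4$, define the configuration $\Gamma_n$ as follows. Both tokens of type $n$ lie at $n-1$. The second token of type $n-1$ lies at $n-2$. The carrier and all other tokens are at $n$.

Every occupied site has height $0$ in $\Gamma_2$, and height $k$ in $\Gamma_{k+4}$.

**Lemma 1.** *There is a sequence of $M$ moves from $\Gamma_2$ to $\Gamma_{k+4}$ in which each token is carried at least $M/2$ times. The first 11 moves stay within $\{0,1,2,3\}$ and carry every token at least once.*

*Proof.* To pass from $\Gamma_n$ to $\Gamma_{n+1}$, write $(a,b,c,d)=(n-2,n-1,n,n+1)$ in this proof. These sites form a 4-cycle. Initially $b_2$ is at $a$, the tokens $c_1,c_2$ are at $b$, and everything else is at $c$. Tokens of types other than $a,b,c,d$ are always carried. The remaining eight move as follows.

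| Move | Carrier | Tokens carried |
|---|---|---|
| 1 | $c\to d$ | $a_1,a_2,b_1$ |
| 2 | $d\to c$ | $a_1,b_1$ |
| 3 | $c\to b$ | $a_1,d_1$ |
| 4 | $b\to a$ | $c_1,d_1$ |
| 5 | $a\to d$ | $b_2,c_1$ |
| 6 | $d\to c$ | $a_2,b_2$ |
| 7 | $c\to b$ | $a_2,d_2$ |
| 8 | $b\to a$ | $c_2,d_2$ |
| 9 | $a\to b$ | $c_2,d_1,d_2$ |
| 10 | $b\to c$ | $a_1,a_2,d_1,d_2$ |
| 11 | $c\to d$ | $a_1,a_2,b_1,b_2$ |

Each token is picked up where it was left, and each move carries the two required types. At the end, $c_2$ is at $b$, the tokens $d_1,d_2$ are at $c$, and everything else is at $d$. This is $\Gamma_{n+1}$.

Apply this for $n=2,\dots,k+3$. A given type is among $a,b,c,d$ for at most four values of $n$. Its tokens are therefore carried at least $11(k-2)\ge M/2$ times. ∎

We call this sequence a *forward run*, and its reverse a *backward run*.

**The equation.** The coordinates of $\mathbb R^m$ are vectors $\xi^1,\dots,\xi^L\in\mathbb R^U$ and two scalars $s^{L+1},o^{L+1}$. For $\ell\le L$, abbreviate
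$$s^\ell=\sum_{v\in U}\xi^\ell_v,\qquad o^\ell=\sum_{v\text{ odd}}\xi^\ell_v.$$
The rows of $\mathbf H$ are the unit normals of the following hyperplanes, one per node.

- *Coupling nodes:* $s^{\ell+1}=ks^\ell$ and $o^{\ell+1}=\sum_v\chi(v)\xi_v^\ell$, for $1\le\ell\le L$.
- *Token nodes:* two nodes with $\xi^\ell_w=0$, for each $1\le\ell\le L$ and $w\in U$.
- *Drivers:* $o^1=0$ and $o^1=s^1$.
- *Anchors:* $o^{L+1}=0$ and $o^{L+1}=s^{L+1}$.

These are $524L+4$ nodes. The remaining nodes, at most 523, duplicate token nodes of distinct coordinates. A duplicate is connected exactly when its original is, and needs no further mention.

Let $\boldsymbol\delta_v$ be the unit vector of site $v$. Let $\mathbf q_0$ be the point with $\xi^\ell=k^{\ell-1}\boldsymbol\delta_2$ for all $\ell$, $s^{L+1}=k^L$ and $o^{L+1}=0$. Put $\mathbf y^*=-\mathbf q_0$ and $\mathbf z=\mathbf H\mathbf y^*$. The errors $\mathbf e_i(t)=\mathbf x_i(t)-\mathbf y^*$ then start at $\mathbf q_0$.

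**Lemma 2.** *We have $(1-1/\sqrt2)\mathbf I\preceq\mathbf H^T\mathbf H\preceq7\mathbf I$. In particular, the condition number of $\mathbf H$ is below 5.*

*Proof.* The token nodes contribute at least $2\mathbf I$ on the $\xi$-coordinates. On the last two coordinates, the anchors contribute a matrix with eigenvalues $1\pm1/\sqrt2$. This proves the lower bound. The rows have unit length and each coordinate occurs in at most seven of them. Applying the Cauchy–Schwarz inequality on the support of each row proves the upper bound. ∎

**The schedule.** We play one token game at each level $\ell=1,\dots,L$. Its tokens of type $w$ are the two nodes with $\xi_w^\ell=0$. All levels start in $\Gamma_2$, and level $L$ alternates forward and backward runs forever.

For $\ell\ge2$, one move $u\to v$ of level $\ell$ lasts for one whole run of level $\ell-1$. That run is forward if $v$ is odd and backward if $v$ is even. This is consistent, because each carrier starts at an even site and changes parity with every move.

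A move of level 1 is called a *phase*. The schedule repeats after $J=2M^L$ phases, which we call a *period*. In each phase, every level $\ell$ has a current move. We denote the pair of sites of that move by $E_\ell$.

The *group* $S_n$ of phase $n\ge1$ consists of:

- all coupling nodes, and the tokens carried by the current moves of all levels;
- the driver $o^1=0$ if the move of level 1 ends at an even site, and the other driver otherwise;
- the anchor $o^{L+1}=s^{L+1}$ if the phase ends a forward run of level $L$, and the other anchor if it ends a backward run of level $L$.

Fix a coupling node as the center of the star. The graph $\mathcal G_n$ joins the center to the other members of $S_n$ and has no further edges. Let $\mathcal G_0$ have no edges.

Define $\rho(v)=2$ for even $v$ and $\rho(v)=k+4$ for odd $v$. Given a level $\ell$, a site $v$ and adjacent pairs $E=(E_{\ell+1},\dots,E_L)$, let $\mathbf q(\ell,v,E)$ be the point that satisfies all coupling equations and has
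$$\xi^j=k^{j-1}\boldsymbol\delta_{\rho^{\ell-j}(v)}\quad(j\le\ell),\qquad \operatorname{supp}\xi^j\subseteq E_j\quad(\ell<j\le L).$$

This point exists and is unique. Below level $\ell$, the coupling equations hold because $\chi(\rho(u))$ is $0$ for even $u$ and $k$ for odd $u$. Above level $\ell$, they determine $(s^j,o^j)$ successively. These two numbers determine $\xi^j$, since $E_j$ has one even and one odd site. By induction,
$$s^j=k^{j-1},\qquad 0\le o^j\le s^j,\qquad\xi^j\ge0. \tag{6}$$

The *station* of phase $n$ is $\mathbf q_n=\mathbf q(1,v,E)$, where the move of level 1 ends at $v$, and $E$ lists the current pairs.

**Lemma 3.**

1. *$\ker\mathbf H_{S_n}=\mathbb R\mathbf q_n$.*
2. *Both $\mathbf q_{n-1}$ and $\mathbf q_n$ have $\xi^j$ supported on the pair $E_j$ of phase $n$, for every $j\le L$.*
3. *If $i\in S_n$, and the last earlier group containing $i$ is $S_{n'}$, then $\mathbf q_{n'}\in\{\mathbf q_n,\mathbf q_{n-1},\mathbf q_{n-2}\}$.*
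4. *In each period, each anchor belongs to one group, and every other node to at least half of the groups.*

*Proof.* Call the instant between two moves of level $\ell$ an *$\ell$-break*. At such an instant, each level $j<\ell$ has just completed a run. It is in $\Gamma_2$ if the carrier of level $j+1$ is at an even site, and in $\Gamma_{k+4}$ otherwise. We draw two conclusions.

(a) *If phase $n$ ends at an $\ell$-break with the carrier of level $\ell$ at $v$, then $\mathbf q_n=\mathbf q(\ell,v,E)$.*

Indeed, the carrier of level $j\le\ell$ is at $\rho^{\ell-j}(v)\in E_j$. So $\mathbf q(\ell,v,E)$ satisfies the conditions that define $\mathbf q_n$.

(b) *If a site $v$ of level $\ell$ is occupied when the pairs above level $\ell$ change from $E$ to $E'$, then $\mathbf q(\ell,v,E)=\mathbf q(\ell,v,E')$.*

Let $\ell'>\ell$ be the highest level whose move ends at that instant. Put $v_\ell=v$, and let $v_j$ be the site of the carrier of level $j$ for $\ell<j\le\ell'$. For $\ell\le j<\ell'$, the height $\chi(v_j)$ is $0$ if $v_{j+1}$ is even and $k$ if it is odd. Moreover, $v_{j+1}\in E_{j+1}\cap E'_{j+1}$. The coupling equations therefore give $\xi^j=k^{j-1}\boldsymbol\delta_{v_j}$ for $\ell\le j\le\ell'$, in both points. The pairs above level $\ell'$ do not change, so (b) follows.

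For part 1, the carried tokens force $\operatorname{supp}\xi^j\subseteq E_j$ for all $j$. The driver then forces $\xi^1$ to be a multiple of $\boldsymbol\delta_v$, where the move of level 1 ends at $v$. The coupling equations determine the other coordinates. If an anchor is present, then (a) with $\ell=L$ shows that $\mathbf q_n$ satisfies its equation.

Part 2 is (b) applied to the carrier of level 1. For $n=1$ it holds because every $E_j$ is $\{2,3\}$.

For part 3, the coupling nodes have $n'=n-1$ and the drivers have $n'=n-2$. An anchor always joins at the same station. Now let $i$ be a token of level $\ell$ with $n'<n-1$. It was put down at some site $v$ at the $\ell$-break after phase $n'$. It is picked up from $v$ at the $\ell$-break after phase $n-1$. The site $v$ is occupied throughout, so by (b) the point $\mathbf q(\ell,v,E)$ does not change in between. By (a), this point equals both $\mathbf q_{n'}$ and $\mathbf q_{n-1}$.

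Part 4 follows from Lemma 1, because all moves of a given level last equally many phases and the drivers alternate. ∎

Let $\mathbf r_i(n)$ be the station of the last of $S_1,\dots,S_n$ that contains $i$. If there is none, put $\mathbf r_i(n)=\mathbf P_i\mathbf q_0$. In both cases $\mathbf r_i(n)\in\ker\mathbf H_i$.

We shall use the following fact, which holds because $\mathbf P_i$ preserves $\langle\mathbf e,\mathbf r\rangle$ and does not increase $\|\mathbf e\|$:
$$\mathbf r\in\ker\mathbf H_i,\ \langle\mathbf e,\mathbf r\rangle>0\quad\Longrightarrow\quad\angle(\mathbf P_i\mathbf e,\mathbf r)\le\angle(\mathbf e,\mathbf r). \tag{7}$$

**Lemma 4.** *We have $\|\mathbf P_i\mathbf q_0\|\ge0.7\|\mathbf q_0\|$ for all $i$. There are numbers $\theta_n\le1$ such that*
$$\angle(\mathbf r_i(n-1),\mathbf q_n)+\beta^L\le\theta_n\qquad(i\in S_n),$$
*and, for all integers $\nu\ge1$ and $0\le n\le\nu J$,*
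$$\gamma_n:=0.7\|\mathbf q_0\|\prod_{j=1}^n\cos\theta_j\ \ge\ \tfrac13e^{-(\nu-1)2^{-L}}\|\mathbf q_0\|. \tag{8}$$

*Proof.* By (6), any two of the points $\mathbf q_n$, $n\ge0$, have inner product at least $k^{2L}$. Also $\|\mathbf q_n\|^2\le2.01k^{2L}$ and $\|\mathbf q_0\|^2\le1.01k^{2L}$. Hence $\cos\angle(\mathbf q_0,\mathbf q_n)\ge0.7$, and this angle is at most $0.8$. Each $\ker\mathbf H_i$ contains a station, so the first claim follows.

An acute angle is at most twice its sine. Therefore any two of these points satisfy
$$\angle(\mathbf q,\mathbf q')\le2\|\mathbf q-\mathbf q'\|/k^L.$$

Suppose $\mathbf q$ and $\mathbf q'$ are supported on the same pairs at all levels above $\ell$, where $0\le\ell\le L$. Write $\Delta$ for differences of their coordinates. For $\ell<j\le L$ we have $\Delta s^j=0$, and the two heights on $E_j$ differ by at most 3. Thus $\|\Delta\xi^j\|^2=2|\Delta o^j|^2$ and $|\Delta o^{j+1}|\le3|\Delta o^j|$. Using (6) for the lower levels, we get
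$$\|\mathbf q-\mathbf q'\|^2\le2\sum_{j=1}^{\ell}k^{2j-2}+\tfrac54\,9^{L-\ell}|\Delta o^{\ell+1}|^2. \tag{9}$$

By Lemma 3(2), we may apply (9) to $\mathbf q_{n-1}$ and $\mathbf q_n$, with $\ell=0$ and $|\Delta o^1|=1$. This gives $\angle(\mathbf q_{n-1},\mathbf q_n)\le4\beta^L$. By Lemma 3(3), every member of $S_n$ that has been in a group before satisfies $\angle(\mathbf r_i(n-1),\mathbf q_n)\le8\beta^L$.

For a node that joins for the first time, (7) bounds this angle by $\angle(\mathbf q_0,\mathbf q_n)$. There are three cases.

- Coupling nodes and drivers join by phase 2, so the bound $8\beta^L$ holds again.
- One anchor joins at $\mathbf q_J=\mathbf q_0$. The other joins at an angle of at most $0.8$.
- A token of level $\ell$ joins at the start of one of the first 11 moves of its level. All higher levels are then in their first move. Also $\xi^\ell$ is supported in $\{0,1,2,3\}$, so $o^{\ell+1}\le k^{\ell-1}$. By (9), $\|\mathbf q_n-\mathbf q_0\|\le2\cdot3^{L-\ell}k^{\ell-1}$, and the angle is at most $\beta^{L-\ell}/64$. This occurs in at most 11 phases per level.

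We can therefore take $\theta_n=9\beta^L+\psi_n$, where $0\le\psi_n\le0.8$, $\sum_n\psi_n\le1$ and $\sum_n\psi_n^2\le0.65$. Since $M\beta^2<0.4$ and $L\ge23$,
$$81J\beta^{2L}=162(M\beta^2)^L\le2^{-L}.$$
Consequently,
$$\sum_{n\le\nu J}\theta_n^2\le0.65+18\beta^L+\nu2^{-L}\le0.7+(\nu-1)2^{-L}.$$
Now (8) follows from $\cos\theta\ge e^{-\theta^2}$ on $[0,1]$ and $0.7e^{-0.7}>1/3$. ∎

### A.2 Proof of Theorem 1

Lemma 2 gives the stated properties of the data. We present the graphs $\mathcal G_0,\mathcal G_1,\dots$ in order, holding each for a finite positive time. A hat denotes normalization to unit length. We choose the durations so that, for all nodes $i$ and all $n\ge0$,
$$\langle\mathbf e_i(t),\hat{\mathbf r}_i(n)\rangle\ge\gamma_n\quad\text{throughout phase }n, \tag{10}$$
$$\angle(\mathbf e_i(t),\mathbf r_i(n))<\beta^L\quad\text{at the end of phase }n. \tag{11}$$

While node $i$ is isolated, (C1) keeps $\mathbf P_i\mathbf e_i$ constant. If the graph is held fixed, (C2) makes $\mathbf e_i$ converge to this constant vector. In phase 0 the vector is $\mathbf r_i(0)$. So (10) holds by Lemma 4, and (11) holds if the phase is long enough.

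Now let $n\ge1$, and assume both statements for phase $n-1$.

If $i\notin S_n$, then $\mathbf r_i(n)=\mathbf r_i(n-1)$ and the inner product in (10) does not change. By (7), the limit of $\mathbf e_i$ satisfies the strict inequality (11). Hence (11) holds for every sufficiently long duration.

If $i\in S_n$, then (11) and Lemma 4 give $\angle(\mathbf e_i,\mathbf q_n)\le\theta_n$ at the start of the phase. At that time, therefore,
$$\langle\mathbf e_i,\hat{\mathbf q}_n\rangle\ge\|\mathbf e_i\|\cos\theta_n\ge\gamma_n.$$
Since $\mathbf q_n\in\ker\mathbf H_{S_n}$, property (C1) makes $\min_{i\in S_n}\langle\mathbf e_i(t),\hat{\mathbf q}_n\rangle$ nondecreasing during the phase. This proves (10). By (C2) and Lemma 3(1), the distance of $\mathbf e_i(t)$ from $\mathbb R\mathbf q_n$ tends to zero if $\mathcal G_n$ is held fixed. Together with (10), this gives (11) for every sufficiently long duration.

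Each period is a round, by Lemma 3(4). Hence $R(t)\to\infty$, and $R(t)\ge\nu-1$ during period $\nu$. Now (8) and (10) give (5).

For a randomized solver, suppose (11) has held in all phases before $n$. Then almost surely it holds in phase $n$ for every sufficiently long duration. Choose a deterministic duration for which the probability of a first failure in phase $n$ is at most $2^{-n-1}\epsilon$, and sum over $n\ge0$. ∎

## Appendix B. Proof of Theorem 2

Let $\omega_{-1}$ be the initial state, and define $\omega_n=\lim_{t\to\infty}F^t_{\mathcal G_n}(\omega_{n-1})\in\Omega_0$ for $n\ge0$. We claim that in state $\omega_n$ each error $\mathbf e_i$ is a positive multiple of $\mathbf r_i(n)$, with norm at least $\gamma_n$.

For $n=0$, the error is $\mathbf P_i\mathbf q_0$. For $n\ge1$, an isolated node keeps its error. A member of $S_n$ receives a convex combination of the vectors $\langle\mathbf e_j,\hat{\mathbf q}_n\rangle\hat{\mathbf q}_n$, $j\in S_n$. By Lemma 4, each of these inner products is at least $\gamma_{n-1}\cos\theta_n=\gamma_n$. This proves the claim.

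Put $n^*=2^LJ$. By (8), $\gamma_{n^*}\ge\|\mathbf y^*\|/(3e)>\|\mathbf y^*\|/9$. So $\omega_{n^*}$ lies in the open set $O_{n^*}$ of states in which all errors exceed $\|\mathbf y^*\|/9$.

We choose the durations backwards. Given an open set $O_n\ni\omega_n$, pick $T_n\ge1$ with $F_{\mathcal G_n}^{T_n}(\omega_{n-1})\in O_n$. Let $O_{n-1}$ be the preimage of $O_n$ under $F_{\mathcal G_n}^{T_n}$. It is open and contains $\omega_{n-1}$.

Holding $\mathcal G_n$ for $T_n$ steps, for $n=0,\dots,n^*$, takes the initial state into $O_{n^*}$. This sequence contains $2^L\ge2^{cN}$ disjoint rounds. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminary Lemma

**Lemma 5.** *For iteration (3) there is an integer $T$ such that (10) and (11) hold whenever phase 0 lasts at least one step and every other phase lasts at least $T$ steps. Steps with the graph $\mathcal G_0$ may be inserted between phases.*

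*Proof.* After the first step, $\mathbf e_i\in\ker\mathbf H_i$ at all times, so isolated nodes do not move. By the argument in A.2, it remains to obtain (11) for the members of $S=S_n$ within a uniform time.

Their stacked error $\mathbf e_S$ is multiplied at each step by the symmetric matrix $\mathbf A=\mathbf P_S(\mathbf W_S\otimes\mathbf I)\mathbf P_S$. Here $\mathbf P_S=\operatorname{diag}(\mathbf P_i:i\in S)$, and $\mathbf W_S$ is the block of the weight matrix on $S$. The eigenvalues of $\mathbf W_S$ lie in $(-1,1]$, and the eigenvalue 1 is simple. Therefore $\mathbf A^t$ converges to the orthogonal projector $\mathbf A^\infty$ onto the line spanned by $\mathbf 1\otimes\mathbf q_n$.

There are finitely many groups. Choose $T$ so that $\|\mathbf A^t-\mathbf A^\infty\|\le\beta^L/(8N)$ for all of them and all $t\ge T$.

At the start of the phase, every member's error makes an angle of at most 1 with $\mathbf q_n$. Since $\cos1>1/2$, the common limit $\bar{\mathbf e}$ is a positive multiple of $\mathbf q_n$ with $\|\bar{\mathbf e}\|\ge\|\mathbf e_S\|/(2N)$. After $T$ or more steps, each member's error is within $\beta^L\|\bar{\mathbf e}\|/4$ of $\bar{\mathbf e}$. This implies (11). ∎

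### C.2 Proof of Theorem 3

Form a *block* from $\mathcal G_1,\dots,\mathcal G_J$. Hold the two graphs that contain an anchor for $JT$ steps each, and every other graph for $T$ steps. The block has length $B\le3JT$. By Lemma 3(4), every edge of the star is present for at least $JT/2\ge B/6$ of its steps.

Let $(\zeta_s)_{s\in\mathbb Z}$ be independent Bernoulli variables with mean $1/(4B)$. Start a block at time $s$ if $\zeta_s=1$ and $\zeta_{s-1}=\dots=\zeta_{s-B+1}=0$. Blocks cannot overlap. Use $\mathcal G_0$ at all times not covered by a block.

This process is stationary. A block starts at a given time with probability between $3/(16B)$ and $1/(4B)$. So each edge of the star is present at a given time with probability at least $(B/6)\cdot3/(16B)=1/32$.

The graph $\mathcal G(t)$ depends only on $\zeta_{t-2B+2},\dots,\zeta_t$. With $\tau=2B$, we may thus take $\lambda_s=0$ for $s\ge\tau$. For smaller $s$, the events $\mathsf A$ and $\mathsf B$ in the mixing condition share at most $2B$ of the variables, and are conditionally independent given those. Each value of the shared variables has probability at least $\pi_0=(4B)^{-2B}$. Hence $\mathbb P(\mathsf A\cap\mathsf B)\le\mathbb P(\mathsf A)\mathbb P(\mathsf B)/\pi_0$, and we may take $\lambda_s=1/\pi_0$. The process is therefore ∗-mixing.

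With probability at least $3/4$, time 0 is not covered by a block, and then Lemma 5 applies. At most $t/B+1$ blocks have begun by time $t$. By (8) and (10),
$$\|\mathbf e_i(t)\|\ge\tfrac13\exp\big(-2^{1-L}t/\tau\big)\|\mathbf y^*\|.$$
The theorem follows because $L-1\ge cN$. ∎

## Appendix D. Proof of Theorem 4

Put $\mathbf y_0=\mathbf 0$. Two facts follow directly from the update rule.

- A node's record never decreases. After a flood, every record is at least the largest record held before that flood.
- In every record, $\mathbf y_j$ is obtained from $\mathbf y_{j-1}$ by $n_j$ projections onto sets $\mathcal A_i$, each of which moves the point by more than $\varepsilon_j$.

Call index $j$ *final* if all nodes hold the same first $j$ pairs, and $\operatorname{dist}(\mathbf y_l,\mathcal A_i)\le\varepsilon_l$ for all $i$ and all $1\le l\le j$. These pairs then never change again, and $\operatorname{dist}(\mathbf y_j,\mathcal A^*)\le\varepsilon_j/\sigma$. Index 0 is final from the start, and satisfies the same inequality because $\sigma\le1$.

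Suppose index $j-1$ is final. Each projection reduces the squared distance to any point of $\mathcal A^*$ by the squared length of the step. Therefore every record has
$$n_j\le\frac{(\varepsilon_{j-1}/\sigma)^2}{\varepsilon_j^2}=\frac4{\sigma^2}.$$

Let $n$ be the largest value of $n_j$ in the network, and suppose it does not increase during three successive floods. After the first flood, all nodes have $n_j=n$. From then on no node projects $\mathbf y_j$, since this would create the counter $n+1$. After the second flood, all nodes therefore hold the same pair $(n,\mathbf y_j)$. During the third flood every node tests this pair and leaves it unchanged. So index $j$ is final.

Each index thus becomes final within $3(4/\sigma^2+1)\le15/\sigma^2$ floods of the previous one. Summing over $j=1,\dots,K$ proves the theorem. ∎
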